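# Sharp Conditions for the Consistent Selection of Estimated Factors by Leave-$d$-out Cross-Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when Monte Carlo leave-$d$-out cross-validation selects the relevant principal component factors in a factor-augmented regression with $N$ series and $T$ periods. The number of factors is fixed and known, their strengths dominate $1+N/T$, and moment and weak dependence conditions hold. Factors may be weak, strengths may be close, and regression errors may be heteroskedastic and serially correlated. The answer depends on one explicit rate $\rho$. If the nonzero coefficients are at least of order $a$, a construction sample of size $\kappa$ gives consistent selection when $\kappa\rho^2\to0$ and $\kappa a^2\to\infty$. This holds for any fixed number of splits, including one, and for $\exp(o(\kappa))$ splits under a moment condition on the estimated factors. With at least two factors and one observed regressor, and given $\kappa\to\infty$ and $\kappa/T\to0$, both conditions are necessary over the model class. In the same models, no selection rule of any kind is consistent over the class unless $\rho/a\to0$. For strong, well separated factors whose normalization holds at rate $T^{-1/2}$, the upper limit is $\kappa=o(\min\{N^2,T\})$, against $o(\min\{N,T\})$ in Djogbenou (2019).

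**Keywords:** Factor models, weak factors, consistent model selection, cross-validation, detection boundary.

**JEL classification:** C38, C52, C55.

## 1 Introduction

Following Stock and Watson (2002), applied researchers often summarize a large panel by a few principal components and use them as regressors. The components are ranked by their importance for the panel, which need not reflect their importance for the dependent variable. A second step therefore chooses among them, as in Ludvigson and Ng (2007). This paper asks when that choice can be made consistently, and when cross-validation makes it.

Groen and Kapetanios (2013) proposed information criteria whose penalties account for factor estimation. Fosten (2017) added estimated idiosyncratic components, and Tu and Wang (2024, 2025) studied the failure of the usual criteria and the joint selection of factors and covariates. The closest work is Djogbenou (2019), who carried the leave-$d$-out method of Shao (1993) over to estimated factors. His Theorem 1 concerns strong factors, fixed coefficients, and conditionally homoskedastic, uncorrelated errors. With $b$ random splits and construction samples of size $\kappa=T-d\to\infty$, it states consistency when

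$$\frac{\kappa}{\min\{N,T\}}\to0\qquad\text{and}\qquad\frac{T^2}{\kappa^2b}\to0 .$$

We replace these conditions by sharp ones in a larger model. Let $\mu_1>\dots>\mu_r$ be the factor strengths, with $r$ fixed and known, and put $\mu_{r+1}=0$. Let $\tau\ge T^{-1/2}$ be the rate at which the second moments of the factors and loadings approach their normalized values. Define

$$\rho=\max_{1\le k\le r}\frac{\tau\mu_k+1+N/T}{\mu_k-\mu_{k+1}}. \tag{1}$$

Suppose that the nonzero factor coefficients are at least of order $a$. Under the assumptions of Section 2, we prove three results.

1. Cross-validation is consistent if $\kappa\rho^2\to0$ and $\kappa a^2\to\infty$. Any fixed $b$ will do. So will any $b$ with $\log b=o(\kappa)$ if the estimated factors have a bounded empirical moment of order above four.
2. With at least two factors and one observed regressor, no rule is consistent over the model class unless $\rho/a\to0$. Suitably tuned cross-validation therefore succeeds whenever any method does.
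3. In the same models, when $\kappa\to\infty$, $\kappa/T\to0$ and $\log b=o(\kappa)$, both conditions on $\kappa$ are necessary for consistency over the class.

We also give a rule for choosing $\kappa$ from the data and $\tau$; Djogbenou left the choice of $\kappa$ open. Finally, we show that $\tau$ cannot be ignored. His assumptions place no rate on it, and his Theorem 1, as stated in the working paper, fails without one.

Two observations drive the positive result. First, the mean squared error of the estimated factors affects all correct models alike and cancels when they are compared. What matters is the squared coefficient on an irrelevant estimated factor, which can be much smaller. Second, given the data, a random construction sample is a simple random sample from a finite population. Its analysis needs no independence over time.

Several ingredients have precedents. Yang (2007) showed that a single split can suffice with independent data and observed regressors. The order $1/N$ of the least squares bias under strong factors is known from Gonçalves and Perron (2014). Bai and Ng (2023), Fan, Yan and Zheng (2024) and Jiang, Uematsu and Yamagata (2023, 2025) develop estimation and inference with weak factors. Our Lemma 3.1 is a rate result in that line, and it uses relative eigenvalue gaps in the spirit of Jirak and Wahl (2023). The lower bound quantifies the familiar fact that the common and idiosyncratic parts are separated only asymptotically (Chamberlain and Rothschild, 1983). Zhu (2019) gives lower bounds for other targets in factor models. We know of no earlier matching upper and lower bounds for the selection of estimated factors.

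Section 2 sets out the model. Section 3 gives the results and Section 4 works through examples. Section 5 concludes, and the Appendix contains the proofs.

## 2 Settings and Assumptions

We observe $y_t$, a $q$-vector $W_t$ and a $T\times N$ panel $X$, generated by

$$y_t=\alpha'F_t+\beta'W_t+\varepsilon_t=\delta'Z_t+\varepsilon_t,\qquad X=F\Lambda'+e. \tag{2}$$

Here $F_t$ is an $r$-vector of latent factors and $Z_t=(F_t',W_t')'$. The dimensions $r$, $q$ and $p=r+q$ are fixed and known. Limits are taken as $T\to\infty$ with $N=N_T\to\infty$. The data generating process (DGP), including the nonrandom vector $\delta$, may change with $T$. The object of interest is

$$m_0=\{k:\alpha_k\ne0\}.$$

We write $\|\cdot\|$ for the spectral norm, $\iota_k$ for the $k$th unit vector, and $c$, $C$ for generic positive constants. For an array $A$ with rows $A_1',\dots,A_T'$, let $|A|_u=(T^{-1}\sum_t\|A_t\|^u)^{1/u}$.

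The strengths $\mu_k$ and the rate $\tau$ are nonrandom. Put

$$M=\operatorname{diag}(\mu_1,\dots,\mu_r),\quad D=M^{1/2},\quad U=\Lambda D^{-1},\quad \Delta_k=\mu_k-\mu_{k+1},\quad\omega=1+N/T .$$

Throughout, $T^{-1/2}\le\tau\to0$ and $\omega/\mu_r\to0$. Taking $k=r$ in (1) shows that $\rho\ge\tau+\omega/\mu_r$.

**Assumption 1. (factor model and idiosyncratic errors)**

(a) $\|F'F/T-I_r\|+\|U'U-I_r\|=O_P(\tau)$.

(b) $\|e\|^2=o_P(T\mu_r)$.

(c) With $S=(F,W,\varepsilon)$, $\|eU\|^2=O_P(T)$, $\|S'e\|^2=O_P(T(N+T))$ and $\|S'eU\|^2=O_P(T)$.

**Assumption 2. (regressors and regression errors)**

(a) $\|\delta\|=O(1)$, and $|Z|_\nu+|\varepsilon|_\nu=O_P(1)$ for some $\nu>4$.

(b) The inverses of $\Sigma=Z'Z/T$ and of $T^{-1}\sum_tZ_tZ_t'\varepsilon_t^2$ are $O_P(1)$.

(c) $Z'\varepsilon/T=O_P(\tau)$.

**Assumption 3. (size of the relevant coefficients)** For a sequence $a\in(0,1]$ and some $c>0$, $|\alpha_k|\ge ca$ for all $k\in m_0$.

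Assumption 1(a) is the usual principal component normalization (Bai and Ng, 2013), required to hold up to an error $\tau$. It gives the individual factors, and hence $m_0$, their meaning. If the loadings are nonrandom, one may define the factors by $\mathrm E F_tF_t'=I_r$ and $\Lambda'\Lambda$ diagonal. For short-memory factors this gives $\tau=T^{-1/2}$. If the loadings are i.i.d. and the normalization refers to the limit of $\Lambda'\Lambda/N$, one has $\tau=\min\{N,T\}^{-1/2}$ instead.

Assumption 1(b) holds if $\|e\|^2=O_P(N+T)$. Given the other assumptions, 1(c) holds if $e$ is centered and independent of $(S,\Lambda)$, and the covariance matrix of its entries has bounded norm. Assumption 2 allows heteroskedasticity, serial correlation and lagged dependent variables.

Let $\tilde\mu_1\ge\dots\ge\tilde\mu_r$ be the leading eigenvalues of $XX'/T$. The columns of $\tilde F$ are $\sqrt T$ times the corresponding unit eigenvectors. Their signs affect none of the criteria below. We write $\hat Z=(\tilde F,W)$, and let $\hat\delta$ and $\hat u$ be the coefficients and residuals from the regression of $y$ on all of $\hat Z$.

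## 3 Model Selection

A candidate model is a set $m\subseteq\{1,\dots,r\}$. Its regressors $\hat Z_t(m)$ are $W_t$ and the estimated factors indexed by $m$. Let $\mathcal R$ be a list of $b\ge1$ validation samples $s\subset\{1,\dots,T\}$ of size $d=T-\kappa$. Given the data, each is uniformly distributed; they need not be independent of one another. Let $\hat\delta_{s^c}(m)$ be a least squares estimate from the construction sample $s^c$. The selected model $\hat m$ minimizes

$$CV_d(m)=\frac1{db}\sum_{s\in\mathcal R}\sum_{t\in s}\big(y_t-\hat Z_t(m)'\hat\delta_{s^c}(m)\big)^2 .$$

This is the criterion of Djogbenou (2019), unchanged.

**Assumption 4. (number of splits)** $\log b=o(\kappa)$, and at least one of the following holds:

(a) $b\kappa\rho^2\to0$;

(b) $|\tilde F|_\nu=O_P(1)$ for some $\nu>4$.

There is no lower bound on $b$. For bounded $b$, Assumption 4 follows from the rate conditions of Theorem 1. For large $b$, part (b) prevents a few periods with very large estimated factors from dominating the average over splits.

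### 3.1 Effect of Factor Estimation on the Criterion

The first lemma bounds the coefficients that irrelevant estimated factors can receive.

**Lemma 3.1.** *Suppose that Assumptions 1 and 2 hold and $\rho\to0$. For a suitable choice of the signs of $\tilde F$:*

*(a) $\tilde\mu_k-\mu_k=O_P(\tau\mu_k+\omega)$ for $k\le r$.*

*(b) $|\tilde F-F|_2^2$, $\ S'(\tilde F-F)/T$ and $\hat\delta-\delta$ are all $O_P(\rho)$.*

*(c) Assumption 4(b) holds if $|e|_\nu=O_P(\sqrt N)$, $|eU|_\nu=O_P(\sqrt{\mu_r})$ and $N\omega=O(\mu_r^2)$.*

When $\mu_r\asymp N$, the conditions in (c) follow from $\mathrm E|e_{it}|^\nu\le C$ alone.

To describe the criterion, let $\hat\delta_{-m}$ be $\hat\delta$ with the coordinates used by model $m$ set to zero. Let $J_m$ be the selection matrix such that $\hat Z_t(m)=J_m'\hat Z_t$, and put $K_m(A)=J_m(J_m'AJ_m)^{-1}J_m'$. Define

$$\overline{CV}(m)=CV_d(m)-\frac1{db}\sum_{s\in\mathcal R}\sum_{t\in s}\hat u_t^2,$$

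$$\xi_s=\frac1{\sqrt\kappa}\sum_{t\in s^c}\Big(Z_t\varepsilon_t-\frac{Z'\varepsilon}T\Big),\qquad \Pi(m)=\frac1b\sum_{s\in\mathcal R}\xi_s'K_m(\Sigma)\xi_s .$$

The criteria $\overline{CV}$ and $CV_d$ have the same minimizers. Let $\lambda_{\min}$ be the smallest eigenvalue of $\Sigma$.

**Lemma 3.2.** *Suppose that Assumptions 1, 2 and 4 hold, $\rho\to0$, $\kappa\to\infty$ and $\kappa/T\to0$.*

*(a) For every $m$, $\ \kappa\overline{CV}(m)\ge\frac14\lambda_{\min}\kappa\|\hat\delta_{-m}\|^2-o_P(1)$.*

*(b) If $\kappa\|\hat\delta_{-m}\|^2=o_P(1)$, then $\kappa\overline{CV}(m)=\Pi(m)+o_P(1)=O_P(1)$.*

*(c) If $m_1\subsetneq m_2$, then $P(\Pi(m_2)-\Pi(m_1)\le x_T)\to0$ for every positive sequence $x_T\to0$.*

*The size $\kappa$ may depend on the data, provided that the conditions on it hold in probability.*

Thus $\Pi(m)/\kappa$ acts as a penalty. It remains random when $b$ is fixed, but by (c) it still separates nested models.

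### 3.2 Consistency of Leave-$d$-out Cross-validation

**Theorem 1.** *Suppose that Assumptions 1–4 hold and that*

$$\kappa\rho^2\to0\qquad\text{and}\qquad\kappa a^2\to\infty. \tag{3}$$

*Then $P(\hat m=m_0)\to1$. If $b$ is bounded, Assumption 4 can be omitted.*

Since one split is enough, Markov's inequality shows that a majority vote among the winners of any number of splits is also consistent under Assumptions 1–3 and (3). This is the argument of Yang (2007, Theorem 2).

The rate $\rho$ can be estimated once $\tau$ is specified. Let $\hat\rho$ be (1) with $\tilde\mu_k$ in place of $\mu_k$ for $k\le r$, keeping $\mu_{r+1}=0$.

**Corollary 1.** *Suppose that Assumptions 1–3 hold, $b$ is bounded, and $\rho^2\log(2+1/\rho)=o(a^2)$. Then cross-validation is consistent with*

$$\hat\kappa=\left\lceil\frac1{\hat\rho^2\log(2+1/\hat\rho)}\right\rceil .$$

Lemma 3.1 also covers information criteria. Let $SSR(m)$ be the full-sample sum of squared residuals of model $m$.

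**Corollary 2.** *Suppose that Assumptions 1–3 hold, $\rho^2=o(\pi_T)$ and $\pi_T=o(a^2)$, where $\pi_T>0$. Then the minimizer of $\log SSR(m)+\pi_T|m|$ equals $m_0$ with probability tending to one.*

### 3.3 Necessity of the Conditions

Fix the sequences $N$, $\mu_k$, $\tau$ and $a$. Let $\mathcal P$ be the class of all sequences of DGPs that satisfy Assumptions 1–3 with this $\tau$ and $a$, and with strengths whose gaps are of the same order as $\Delta_1,\dots,\Delta_r$. All members have the same order of $\rho$. A rule is *consistent on* a class if it selects $m_0$ with probability tending to one under every member. Rules may be randomized and may use the fixed sequences.

**Theorem 2.** *Let $r\ge2$ and $q\ge1$. A rule that is consistent on $\mathcal P$ exists if and only if $\rho/a\to0$.*

*If $\rho/a\to0$, cross-validation with $b=1$ and $\kappa=\lceil1/(\rho a)\rceil$ is such a rule. Otherwise, $\mathcal P$ has two Gaussian members that, for infinitely many $T$, have different sets $m_0$ and the same distribution of $(y,W,X)$.*

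In particular, when $a=1$ the rule of Corollary 1 is consistent on $\mathcal P$ whenever any rule is. For vanishing coefficients it loses only a factor $\sqrt{\log(2+1/\rho)}$, without knowledge of $a$ or of the strengths.

**Theorem 3.** *Let $r\ge2$ and $q\ge1$. Let $\kappa$ and $b$ be nonrandom, with $\kappa\to\infty$, $\kappa/T\to0$ and $\log b=o(\kappa)$. Cross-validation is consistent on the members of $\mathcal P$ that satisfy Assumption 4(b) if and only if (3) holds. If $b$ is bounded, it is consistent on $\mathcal P$ if and only if (3) holds.*

Each term in the numerator of (1) has its own source in the proof. The term $\tau\mu_k$ comes from the tolerance in the normalization. The term $1$ comes from unknown cross-sectional correlation in $e$, and $N/T$ from unknown serial correlation. The constructions for the last two satisfy the normalization exactly in expectation. Theorems 2 and 3 are worst-case statements, so a particular DGP may tolerate a larger $\kappa$.

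## 4 Examples

**Strong factors.** Let $\mu_k\asymp\Delta_k\asymp N$, so that $\rho\asymp\tau+1/N$. This is the setting of Djogbenou (2019) after rotation by his limit matrix $H_0$; see Lemma 6.2. Under his Assumption 4(a), his smallest correct set is our $m_0$. With fixed coefficients and $\kappa\to\infty$, condition (3) becomes

$$\kappa=o(\min\{N^2,T\})\ \text{ if }\tau=T^{-1/2},\qquad \kappa=o(\min\{N,T\})\ \text{ if }\tau=\min\{N,T\}^{-1/2}.$$

In both cases his lower bound on $b$ and his Assumptions 4(b)–(f) are replaced by $\log b=o(\kappa)$. In the first case, coefficients of larger order than $T^{-1/2}+N^{-1}$ can be detected.

**Weak or close factors.** Let $N\asymp T$, $\tau=T^{-1/2}$, $a=1$, $r\ge2$, $q\ge1$, and let $b$ be bounded. The table gives the exact conditions for consistency on $\mathcal P$. Its last column concerns the choice $\kappa=\min\{N,T\}^{3/4}$ suggested by Djogbenou.

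| Design | Order of $\rho$ | Some rule works, and $\hat\kappa$ does | $\min\{N,T\}^{3/4}$ works |
|---|---|---|---|
| $\Delta_k\asymp\mu_k$, $\ \mu_r\asymp N^\gamma$, $\ 0<\gamma\le1$ | $T^{-1/2}+T^{-\gamma}$ | always | iff $\gamma>3/8$ |
| $\mu_k\asymp N$, $\ \min_k\Delta_k\asymp N^{1-\gamma}$, $\ \gamma\ge0$ | $T^{\gamma-1/2}$ | iff $\gamma<1/2$ | iff $\gamma<1/8$ |

**A rate for the normalization is needed.** Let $r=2$, $N=T$, $W_t=1$ and $y_t=F_{1t}+\varepsilon_t$. Let all factors and errors be independent standard normal. Obtain the $i$th loading vector by rotating $(\sqrt2,(-1)^i)'$ through the angle $1/\log(i+2)$. Take $\kappa=\lfloor T^{3/4}\rfloor$ and $b=T$. Then $\Lambda'\Lambda/N\to\operatorname{diag}(2,1)$, the hypotheses of Theorem 1 of Djogbenou (2019) hold, and his target is $\{1\}$.

However, the off-diagonal entry of $\Lambda'\Lambda/N$ is $(1+o(1))/\log N$. Rotate the factors so that $\Lambda'\Lambda$ is exactly diagonal. They remain standard normal, and the second coefficient is now of order $1/\log T$. Our Theorem 1 applies to this representation with $\tau=T^{-1/2}$ and $a=1/\log T$, and it gives $P(\hat m=\{1,2\})\to1$. The gap is in the proof of his Lemma 7.1, where bounds for the sample rotation $H$ are applied to its limit $H_0$.

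## 5 Conclusion

For a fixed and known number of factors, and over the class of Section 3.3, the rate $\rho$ determines both which coefficients any method can detect and how large the construction sample may be. Leave-$d$-out cross-validation reaches this boundary, even with one split. We have not treated a growing or overestimated number of factors, or the bootstrap criterion with re-estimated factors. The results are asymptotic and do not say how many splits are best in a given sample.

## 6 Appendix: Proofs of Results in Sections 3 and 4

We begin with two auxiliary results. A *design* is a distribution of $(F,\Lambda,e,W)$, some components of which may be nonrandom. The variables $\zeta_t$ are i.i.d. standard normal and independent of the design.

**Lemma 6.1.** *Let $r\ge2$, $q\ge1$ and $\theta=\min\{1,\rho\}/8$. For all large $T$ there are Gaussian designs $\mathcal D$ and $\mathcal D^*$, distinct indices $j,l\le r$, a vector $v\in\mathbb R^p$ and a number $\vartheta\in[0,2\theta]$ with the following properties.*

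*(a) $\|v\|\le2\theta$, $\ |v_l|\ge\theta/3$, and $v_k=0$ for all $k\le r$ other than $j$ and $l$.*

*(b) For $\sigma^2>\vartheta$, the distribution of $(y,W,X)$ is the same under*

$$\mathcal D^*\text{ with }y_t=\iota_j'Z_t+\sigma\zeta_t\qquad\text{and}\qquad\mathcal D\text{ with }y_t=(\iota_j+v)'Z_t+(\sigma^2-\vartheta)^{1/2}\zeta_t .$$

*(c) With bounded $\delta$ and $\varepsilon_t=\sigma_T\zeta_t$, $\sigma_T\asymp1$, both designs satisfy Assumptions 1, 2 and 4(b), with gaps of the same order as the $\Delta_k$. Under $\mathcal D$, $P(\lambda_{\min}\ge1/4)\to1$ and $\mathrm E|Z|_2^2\le p+1$.*

**Lemma 6.2.** *Suppose that Assumptions 1–3 of Djogbenou (2019) hold, with any random loadings included in the conditioning set of his Assumption 3(a). Suppose also that $T^{-1}\sum_tZ_tZ_t'\varepsilon_t^2\to\sigma^2\Sigma_Z$ in probability, as he uses in proving his Lemma 3.1. Then the factors $H_0F_t$ satisfy our Assumptions 1, 2 and 4(b), with $\mu_k\asymp\Delta_k\asymp N$. Here $\tau\ge T^{-1/2}$ is any null rate at which $F'F/T$ and $\Lambda'\Lambda/N$ converge.*

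We prove these first and then turn to the results of Section 3.

**Proof of Lemma 6.1.** By (1), at least one of two situations occurs. In the first, $\tau\mu_k/\Delta_k\ge\rho/2$ for some $k$, and we may take $k<r$ because $\mu_1/\Delta_1\ge\mu_r/\Delta_r$. In the second, $\omega/\Delta_k\ge\rho/2$ for a $k$ that minimizes $\Delta_k$, so that $\theta\Delta_k\le\omega/4$. Case 1 treats the first situation and Cases 2–4 the second.

Let $Q$ be the rotation with

$$Q\iota_k=\cos\phi\,\iota_k+\sin\phi\,\iota_{k+1},\qquad Q\iota_{k+1}=-\sin\phi\,\iota_k+\cos\phi\,\iota_{k+1},\qquad 0<\phi<\pi/2,$$

which fixes the other unit vectors. The *basic design* has $\Lambda=UD$ with $U$ nonrandom and $U'U=I_r$, i.i.d. $Z_t\sim\mathrm N(0,I_p)$, and independent standard normal $e_{it}$.

*Case 1: $k<r$ and $\theta\Delta_k\le\tau\mu_k/4$.* Let $\mathcal D$ be the basic design and $\sin\phi=\theta(\mu_{k+1}/\mu_k)^{1/2}$. Define $\mathcal D^*$ by $\Lambda^*=UQD$ and $F_t^*=D^{-1}Q'DF_t$, with the same $e$ and $W$. Then $X$ is unchanged and $\Lambda^{*\prime}\Lambda^*=M$. Every entry of

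$$\operatorname{Var}(F_t^*)-I_r=D^{-1}(Q'MQ-M)D^{-1}$$

is at most $\theta\Delta_k/\mu_k\le\tau/4$ in absolute value. Also $F^*_{k+1,t}=\cos\phi\,F_{k+1,t}-\theta F_{kt}$. This gives (a) and (b) with $j=k+1$, $l=k$ and $\vartheta=0$.

*Case 2: $N<T$ and $k<r$.* Here $\theta\Delta_k\le1/2$. Take $\mathcal D$ and $\phi$ as in Case 1. Under $\mathcal D^*$, let $Z_t\sim\mathrm N(0,I_p)$, $\Lambda^*=UQD$ and, independently,

$$e_t\sim\mathrm N\big(0,\ I_N+U(M-QMQ')U'\big),$$

all i.i.d. over time. This is a valid covariance matrix because $\|M-QMQ'\|=\Delta_k\sin\phi\le1/2$. Both designs have $\operatorname{Var}(X_t)=UMU'+I_N$. With $j=k$, under $\mathcal D^*$,

$$\operatorname{Cov}(X_t,y_t)=UQD\iota_k=UD(\cos\phi\,\iota_k+\theta\iota_{k+1}).$$

All second moments therefore agree if $\iota_j+v=\cos\phi\,\iota_k+\theta\iota_{k+1}$ and $\vartheta=\theta^2-\sin^2\phi$. Take $l=k+1$.

*Case 3: $N<T$ and $k=r$.* Here $\theta\mu_r\le1/2$. Let $\mathcal D$ be the basic design, modified so that $\operatorname{Cov}(F_t,W_{1t})=w=(\iota_{r-1}+\iota_r)/2$. Put $\chi=\sqrt{1+\theta}$ and $A=\operatorname{diag}(1,\dots,1,\chi)$. Obtain $\mathcal D^*$ from $\mathcal D$ by setting

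$$\Lambda^*=UDA,\qquad\operatorname{Cov}(F_t,W_{1t})=A^{-1}w,\qquad\operatorname{Var}(e_t)=I_N-\theta\mu_rU\iota_r\iota_r'U' .$$

The distribution of $(X,W)$ is unchanged. The last strength becomes $(1+\theta)\mu_r$, and the gaps keep their order because $\Delta_{r-1}\ge\mu_r$.

With $j=r$, under $\mathcal D^*$ we have $\operatorname{Cov}(X_t,y_t)=\chi UD\iota_r$ and $\operatorname{Cov}(W_{1t},y_t)=1/(2\chi)$. Under $\mathcal D$ the same covariances result from

$$\alpha=\chi\iota_r+(\theta/\chi)w,\qquad\beta=-(\theta/\chi)\iota_1 .$$

The variances of $y_t$ agree when $\vartheta=\theta+\theta^2/(2\chi^2)$. Take $l=r-1$, for which $v_l=\theta/(2\chi)$.

*Case 4: $N\ge T$.* Here $\theta\Delta_k\le N/(2T)$. Let $G$ be the $T\times p$ matrix with entries $G_{ti}=\sqrt2\cos(2\pi it/T)$, so that $G'G=TI_p$. Denote its columns by $G_i$. Under $\mathcal D$, let

$$F=(G_1,\dots,G_r),\qquad W=(G_{r+1}+G_{r-1},G_{r+2},\dots,G_p).$$

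Let the rows of $\Lambda$ be i.i.d. $\mathrm N(0,M/N)$ and the $e_{it}$ independent standard normal. Then $U'U-I_r=O_P(N^{-1/2})=O_P(\tau)$.

Regard $Q$ as a rotation of $\mathbb R^p$ with $\sin\phi=\theta$, and put $\bar M=\operatorname{diag}(M,0)$. Under $\mathcal D^*$, keep $W$ and the distribution of $\Lambda$, and let the factors be the first $r$ columns of $GQ$. Let the columns of $e$ be i.i.d.

$$\mathrm N\big(0,\ I_T+G(\bar M-Q\bar MQ')G'/N\big).$$

The perturbation of $I_T$ has norm $T\Delta_k\theta/N\le1/2$. Under both designs the columns of $X$ are i.i.d. $\mathrm N(0,I_T+G\bar MG'/N)$.

Take $j=k$ and $\vartheta=0$. The $k$th factor of $\mathcal D^*$ is $\cos\phi\,G_k+\theta G_{k+1}$. If $k<r$, this gives (a) and (b) with $l=k+1$. If $k=r$, then $G_{r+1}$ is the first column of $W$ minus $G_{r-1}$, so they hold with $l=r-1$.

*Proof of (c).* In every case $e$ is independent of $(S,\Lambda)$. It has the form $A_1\Xi A_2$, where $\|A_1\|$ and $\|A_2\|$ are bounded and $\Xi$ has independent standard normal entries. The bound $\mathrm E\|\Xi\|\le\sqrt N+\sqrt T$ (Davidson and Szarek, 2001, Theorem II.13) gives Assumption 1(b). Conditional second moments give 1(c).

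Under $\mathcal D$, the smallest eigenvalue of $\mathrm E\Sigma$ is at least $1-1/\sqrt2>1/4$, and its trace is at most $p+1$. Under $\mathcal D^*$, it stays bounded away from zero because $\theta\le1/8$. The bounds above and Chebyshev's inequality then give Assumptions 1(a) and 2.

It remains to check 4(b). Under $\mathcal D$, given $(F,\Lambda)$, the distribution of $X$ is invariant under left multiplication by any orthogonal matrix that fixes the columns of $F$. The leading eigenvalues are almost surely simple. Give a leading unit eigenvector a random sign, and let $h$ be its component orthogonal to $F$. Then $h$ is spherically distributed in a space of dimension $T-r$, with $\|h\|\le1$. Hence $\mathrm E(\sqrt Th_t)^8\le C$. The projection of $\tilde F$ on $F$ equals $F$ times an $O_P(1)$ matrix. Thus $|\tilde F|_8=O_P(1)$. The same holds under $\mathcal D^*$, where $X$ has the same distribution. These arguments also cover the basic design for all $N$ and $T$. □

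**Proof of Lemma 6.2.** In this proof, assumption numbers are those of Djogbenou unless marked as ours. After rotation by $H_0$, the limit of $F'F/T$ is $I_r$, and that of $\Lambda'\Lambda/N$ is diagonal with distinct positive entries (Bai, 2003). Let $M$ be $N$ times this limit. This gives our 1(a), and his Assumption 3 with the added convergence gives our Assumption 2.

Let $\Omega_e=\mathrm E(ee')$. By 1(d) and 1(e), its entries are $O(N)$ and their absolute sum is $O(NT)$. Bounding the spectral norm by the Frobenius norm and using 1(f),

$$\|e\|^2\le\|\Omega_e\|+\|ee'-\Omega_e\|=O_P(N\sqrt T+T\sqrt N)=o_P(NT).$$

By 2(b) and the moment bound on $Z_t$,

$$\|e'Z\|^2\le\|Z'\Omega_eZ\|+\|Z\|\,\|(ee'-\Omega_e)Z\|=O_P(NT+T\sqrt{NT})=O_P(T(N+T)).$$

The bounds on $Z'eU$ and $eU$ follow from 2(c) and 2(d). Those on $\varepsilon'e$ and $\varepsilon'eU$ follow from 3(a) by conditional second moments. Finally, 1(d) and Lemma 3.1(c), proved next, give our 4(b). □

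**Proof of Lemma 3.1.** Put $Y=X/\sqrt T$ and $E=e/\sqrt T$.

**Part 1: reduction to an $r\times r$ problem.** Write $F/\sqrt T=VR$, where $V'V=I_r$ and $R$ is upper triangular with positive diagonal. By Assumption 1(a), $R=I_r+O_P(\tau)$. The $(j,k)$ entry of $D^{-1}RD$ is $R_{jk}(\mu_k/\mu_j)^{1/2}$, and it vanishes unless $j\le k$. Hence $D^{-1}RD=I_r+O_P(\tau)$ as well. With $\bar U=U(D^{-1}RD)'$,

$$Y=VD\bar U'+E,\qquad\bar U'\bar U=I_r+O_P(\tau).$$

Assumption 1 gives

$$\|E\|^2=o_P(\mu_r),\quad\|E\bar U\|=O_P(1),\quad\|V'E\|^2=O_P(\omega),\quad\|V'E\bar U\|=O_P(T^{-1/2}). \tag{4}$$

The last two bounds also hold with $\bar S=S/\sqrt T$ in place of $V$.

Let $E_\perp=(I_T-VV')E$ and $B=\bar U+E'VD^{-1}$. Then $Y=VDB'+E_\perp$ and

$$\|E_\perp B\|\le\|E\bar U\|+\|E\|\,\|E'V\|\mu_r^{-1/2}=O_P(\sqrt\omega).$$

We work on the event $\|E\|^2\le\mu_r/4$, whose probability tends to one. For $x\ge\mu_r/2$, the matrix $\Gamma(x)=(xI_T-E_\perp E_\perp')^{-1}$ has norm at most $2/x$. Define

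$$\Psi(x)=DB'BD+DB'E_\perp'\Gamma(x)E_\perp BD=M+D\Phi(x)D+V'EE'V,$$

where

$$\Phi(x)=\bar U'\bar U-I_r+\bar U'E'VD^{-1}+D^{-1}V'E\bar U+B'E_\perp'\Gamma(x)E_\perp B .$$

By (4), there is a random $L\ge1$ with $L=O_P(1)$, not depending on $x$, such that

$$\|\Phi(x)\|\le L(\tau+\omega/x),\qquad\|V'EE'V\|\le L\omega. \tag{5}$$

In particular, $\|\Phi(x)\|=o_P(1)$ uniformly in $x\ge\mu_r/2$.

**Part 2: eigenvalues.** Write $YY'-xI_T$ in blocks along the range of $V$ and its orthogonal complement. The second diagonal block is negative definite, and its Schur complement is $\Psi(x)-xI_r$. So $YY'$ and $\Psi(x)$ have the same number of eigenvalues above $x$.

By (5), $\Psi(x)-M$ lies between $\pm\{L(\tau+\omega/x)M+L\omega I_r\}$ in the positive semidefinite order. For $x\ge\mu_k/2$, the $k$th largest eigenvalue of $\Psi(x)$ is therefore within $L(\tau\mu_k+3\omega)$ of $\mu_k$. Apply this at $x_\pm=\mu_k\pm4L(\tau\mu_k+\omega)$, both of which exceed $\mu_k/2$ with probability tending to one. At least $k$ eigenvalues of $YY'$ exceed $x_-$, and fewer than $k$ exceed $x_+$. This proves (a).

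**Part 3: eigenvectors.** Fix $k$ and put $x=\tilde\mu_k$. Write the unit eigenvector as $f=Vz+h$, where $V'h=0$, and choose its sign so that $z_k\ge0$. The eigenvalue equation gives

$$h=\Gamma(x)E_\perp BDz,\qquad xz=\Psi(x)z .$$

Since $x\ge z'\Psi(x)z\ge(1-\|\Phi(x)\|)\|Dz\|^2$, we obtain

$$\|Dz\|^2=O_P(\mu_k),\qquad\|h\|^2=O_P(\omega/\mu_k)=O_P(\rho). \tag{6}$$

For $j\ne k$, the $j$th row of $xz=\Psi(x)z$ and (5) yield

$$|x-\mu_j|\,|z_j|=O_P\Big(\tau\sqrt{\mu_j\mu_k}+\omega\sqrt{\mu_j/\mu_k}+\omega\Big). \tag{7}$$

Let $i=\min\{j,k\}$. By (1), $\tau\mu_i+\omega\le\rho|\mu_j-\mu_k|$. With (a), this shows that $|x-\mu_j|\ge|\mu_j-\mu_k|/2$ with probability tending to one. Moreover,

$$\sqrt{\mu_j\mu_k}\le\mu_i,\qquad\sqrt{\mu_j/\mu_k}\le1+|\mu_j-\mu_k|/\mu_k,\qquad\omega/\mu_k\le\rho .$$

So the right side of (7) is $O_P(\rho|\mu_j-\mu_k|)$, and $z_j=O_P(\rho)$. From $\|z\|^2+\|h\|^2=1$ it follows that $z=\iota_k+O_P(\rho)$. Hence

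$$(\tilde F-F)\iota_k=F(R^{-1}z-\iota_k)+\sqrt Th,\qquad R^{-1}z-\iota_k=O_P(\rho). \tag{8}$$

With (6), this gives $|\tilde F-F|_2^2=O_P(\rho)$.

**Part 4: coefficients.** The eigenvalue equation also gives

$$xh=E_\perp(\bar UDz+E'f),\qquad\|E'f\|\le\|E'V\|+\|E\|\,\|h\|=O_P(\sqrt\omega). \tag{9}$$

By (4) and $\|\bar S\|=O_P(1)$, we have $\|\bar S'E_\perp\bar U\|=O_P(T^{-1/2})$ and $\|\bar S'E_\perp\|=O_P(\sqrt\omega)$. Therefore

$$\bar S'h=O_P\big((T\mu_k)^{-1/2}+\omega/\mu_k\big)=O_P(\rho),$$

and (8) gives $S'(\tilde F-F)/T=O_P(\rho)$. Combining this with Part 3 and Assumption 2(c),

$$\hat Z'\hat Z/T=\Sigma+O_P(\rho),\qquad\hat Z'(Z-\hat Z)/T=O_P(\rho),\qquad\hat Z'\varepsilon/T=O_P(\rho). \tag{10}$$

Since $\hat\delta-\delta=(\hat Z'\hat Z)^{-1}\hat Z'\{(Z-\hat Z)\delta+\varepsilon\}$, part (b) follows.

**Part 5: moments.** By (9), $\sqrt Th=(I_T-VV')w$ with $w=x^{-1}e(\bar UDz+E'f)$. Under the conditions of (c),

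$$|w|_\nu=O_P\big(|eU|_\nu\,\mu_k^{-1/2}+|e|_\nu\sqrt\omega/\mu_k\big)=O_P(1).$$

Also $|VV'w|_\nu\le|\sqrt TV|_\nu|w|_2=O_P(1)$. Now (8) gives (c). □

**Proof of Lemma 3.2.** Let $P^*$ and $\mathrm E^*$ be conditional on the DGP variables, so that only the splits are random. Let $\langle\cdot\rangle$ denote the average over $s\in\mathcal R$. We use three facts about a simple random sample of size $\kappa$ from numbers $x_1,\dots,x_T$ with mean $\bar x$.

- The variance of the sample sum is $\varsigma^2=\kappa\frac{T-\kappa}{T-1}\,T^{-1}\sum_t(x_t-\bar x)^2\le\kappa|x|_2^2$.
- If all $|x_t|\le L$, the sample mean differs from $\bar x$ by more than $u$ with probability at most $2\exp\{-\kappa u^2/(2L^2)\}$ (Hoeffding, 1963, Theorems 2 and 4).
- The standardized sample sum is asymptotically normal if $\kappa\to\infty$, $T-\kappa\to\infty$ and, for every $u>0$, $\sum_t(x_t-\bar x)^21\{|x_t-\bar x|>u\varsigma\}=o(\sum_t(x_t-\bar x)^2)$ (Hájek, 1960).

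Define

$$\eta_t=\|\hat Z_t-Z_t\|+|\hat u_t-\varepsilon_t|,\qquad n_t=\|Z_t\|+|\varepsilon_t|,\qquad\varrho=|\eta|_2^2 .$$

Since $\hat u-\varepsilon=Z(\delta-\hat\delta)+(Z-\hat Z)\hat\delta$, Lemma 3.1 gives $\varrho=O_P(\rho)$. Under Assumption 4(b), interpolation between the exponents $2$ and $\nu$ gives $|\eta|_4=o_P(1)$. Thus, in probability,

$$\varrho\to0,\qquad\text{and either}\quad b\kappa\varrho^2\to0\quad\text{or}\quad|\eta|_4\to0. \tag{11}$$

We may treat the data and $\kappa$ as nonrandom. Indeed, for any $\epsilon>0$ there are events of probability at least $1-\epsilon$ on which Assumption 2, (11), the conditions on $\kappa$ and, for part (b), its hypothesis all hold with deterministic constants and null sequences. If a $P^*$-probability tends to zero along every sequence of data sets from these events, it does so uniformly over them.

Passing to subsequences, we may also assume that $\Sigma$ and the empirical covariance matrix of the $Z_t\varepsilon_t$ converge. Both limits are positive definite by Assumption 2.

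**Part 1: Gram matrices.** Let $\hat\Sigma_s$ and $\hat\Sigma_{s^c}$ be the averages of $\hat Z_t\hat Z_t'$ over $s$ and over $s^c$. We have $\hat Z'\hat Z/T-\Sigma\to0$ and, for every split,

$$T^{-1}\sum_{t\in s^c}\|\hat Z_t\|^2\le2(\kappa/T)^{1/2}|n|_4^2+2\varrho\to0 .$$

So $\hat\Sigma_s-\Sigma\to0$ uniformly over all splits.

For a single split, $\hat\Sigma_{s^c}-\Sigma\to0$ in $P^*$-probability. This follows from the variance bound applied to $Z_tZ_t'$ and from $T^{-1}\sum_t\|\hat Z_t\hat Z_t'-Z_tZ_t'\|\to0$.

Next,

$$T^{-1}\sum_t\|\hat Z_t\|^21\{\|\hat Z_t\|>L\}\le16|n|_4^4/L^2+4\varrho .$$

For a large fixed $L$, the average of $\hat Z_t\hat Z_t'1\{\|\hat Z_t\|\le L\}$ over all $t$ is therefore eventually at least $2cI_p$, for some $c>0$. Apply Hoeffding's inequality to its entries and take a union bound over the splits. Since $\log b=o(\kappa)$,

$$P^*\big(\hat\Sigma_{s^c}\succeq cI_p\text{ for all }s\in\mathcal R\big)\ge1-Cb\exp(-\kappa/C)\to1. \tag{12}$$

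**Part 2: scores.** The vectors $Z_t\varepsilon_t$ have bounded empirical moments of order $\nu/2>2$. By Hájek's theorem, $\xi_s$ converges in distribution to a nondegenerate normal vector. Its second moments converge to those of the limit, so $\|\xi_s\|^2$ is uniformly integrable.

Let $g_s=\kappa^{-1}\sum_{t\in s^c}\hat Z_t\hat u_t$. We claim that

$$\big\langle\|\sqrt\kappa g_s-\xi_s\|^2\big\rangle=o_{P^*}(1). \tag{13}$$

Put $w_t=\hat Z_t\hat u_t-Z_t\varepsilon_t$, so that $\|w_t\|\le\eta_tn_t+\eta_t^2$. Because $\hat Z'\hat u=0$,

$$\sqrt\kappa g_s-\xi_s=\kappa^{-1/2}\sum_{t\in s^c}(w_t-\bar w).$$

The left side of (13) thus has $P^*$-mean at most $|w|_2^2\le(|\eta|_4|n|_4+|\eta|_4^2)^2$. This proves (13) when $|\eta|_4\to0$.

Suppose instead that $b\kappa\varrho^2\to0$. Let $\mathcal A=\{t:\eta_t^2>\sqrt{b\kappa}\}$, which has at most $T\varrho/\sqrt{b\kappa}$ elements. Let $w_t^\circ=w_t1\{t\notin\mathcal A\}$. The probability that some construction sample meets $\mathcal A$ is at most $\sqrt{b\kappa}\,\varrho\to0$. Also $T^{-1}\sum_{t\notin\mathcal A}\eta_t^4\le\sqrt{b\kappa}\,\varrho\to0$, so the previous argument applies to $w^\circ$. Finally, Hölder's inequality bounds the change of centering:

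$$\sqrt\kappa\,\|\bar w-\bar w^\circ\|\le\sqrt\kappa\Big\{\varrho+\varrho^{1/2}|n|_4(\varrho/\sqrt\kappa)^{1/4}\Big\}=\sqrt\kappa\varrho+|n|_4(\sqrt\kappa\varrho)^{3/4}\to0 .$$

This proves (13). In particular, $\langle\kappa\|g_s\|^2\rangle=O_{P^*}(1)$.

**Part 3: proof of (a) and (b).** Let $\psi_s=J_m\hat\delta_{s^c}(m)-\hat\delta$. The prediction error at $t$ is $\hat u_t-\hat Z_t'\psi_s$, and $\sum_{t\in s}\hat Z_t\hat u_t=-\kappa g_s$. This gives the exact identity

$$\overline{CV}(m)=\big\langle\psi_s'\hat\Sigma_s\psi_s+2(\kappa/d)\,\psi_s'g_s\big\rangle. \tag{14}$$

Eventually $\hat\Sigma_s\succeq\frac12\lambda_{\min}I_p$ for all $s$. Each term of (14) is then at least

$$\tfrac14\lambda_{\min}\|\psi_s\|^2-4\lambda_{\min}^{-1}(\kappa/d)^2\|g_s\|^2 .$$

Since $\|\psi_s\|\ge\|\hat\delta_{-m}\|$ and $\kappa/d\to0$, part (a) follows.

On the event in (12), the normal equations give

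$$\psi_s=K_m(\hat\Sigma_{s^c})g_s+\big\{K_m(\hat\Sigma_{s^c})\hat\Sigma_{s^c}-I_p\big\}\hat\delta_{-m}.$$

The matrix $K_m(A)A$ is an orthogonal projection for the inner product defined by $A$. So the squared norm of the second term is at most $c^{-1}\hat\delta_{-m}'\hat\Sigma_{s^c}\hat\delta_{-m}$. The $P^*$-mean of this bound is $O(\|\hat\delta_{-m}\|^2)=o(1/\kappa)$.

The quantity $\|K_m(\hat\Sigma_{s^c})-K_m(\Sigma)\|^21\{\hat\Sigma_{s^c}\succeq cI_p\}$ is bounded and tends to zero in $P^*$-probability. By uniform integrability, its product with $\|\xi_s\|^2$ has mean tending to zero. All splits have the same distribution, so Markov's inequality and (13) yield

$$\big\langle\|\sqrt\kappa\psi_s-K_m(\Sigma)\xi_s\|^2\big\rangle=o_{P^*}(1).$$

Insert this in (14) and use $K_m(\Sigma)\Sigma K_m(\Sigma)=K_m(\Sigma)$ to get $\kappa\overline{CV}(m)=\Pi(m)+o_{P^*}(1)$. Part (b) follows because

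$$\mathrm E^*\Pi(m)\le\lambda_{\min}^{-1}\,T^{-1}\sum_t\|Z_t\|^2\varepsilon_t^2. \tag{15}$$

**Part 4: proof of (c).** The matrix $\Sigma^{1/2}\{K_{m_2}(\Sigma)-K_{m_1}(\Sigma)\}\Sigma^{1/2}$ is a nonzero orthogonal projection. Let $u$ be a unit vector in its range, which we may assume converges. Then

$$\Pi(m_2)-\Pi(m_1)\ge\big\langle(u'\Sigma^{-1/2}\xi_s)^2\big\rangle .$$

If this average is at most $x_T$, at least half of its terms are at most $2x_T$. By Markov's inequality, that event has probability at most $2P^*\{(u'\Sigma^{-1/2}\xi_s)^2\le2x_T\}$. This tends to zero because $u'\Sigma^{-1/2}\xi_s$ has a nondegenerate normal limit. □

**Proof of Theorem 1.** Since $a\le1$ and $\rho\ge T^{-1/2}$, condition (3) implies $\kappa\to\infty$, $\kappa/T\to0$ and $\rho=o(a)$. It also implies Assumption 4 when $b$ is bounded. Along subsequences we may assume that $m_0$ does not change with $T$.

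If $m\supseteq m_0$, Lemma 3.1 gives $\kappa\|\hat\delta_{-m}\|^2=O_P(\kappa\rho^2)=o_P(1)$. By Lemma 3.2(b), $\kappa\overline{CV}(m_0)=O_P(1)$ and

$$\kappa\{CV_d(m)-CV_d(m_0)\}=\Pi(m)-\Pi(m_0)+o_P(1).$$

For $m\ne m_0$, Lemma 3.2(c) shows that this is positive with probability tending to one.

If $m\not\supseteq m_0$, then $\|\hat\delta_{-m}\|\ge ca-O_P(\rho)$. By Lemma 3.2(a), $\kappa\overline{CV}(m)\to\infty$ in probability. There are finitely many models, so the result follows. □

**Proof of Corollary 1.** The hypothesis implies $\rho\to0$. By Lemma 3.1(a), the $k$th estimated strength and the $k$th estimated gap both have error $O_P(\tau\mu_k+\omega)=O_P(\rho\Delta_k)$. So $\hat\rho/\rho\to1$, $\hat\kappa\rho^2\to0$ and $\hat\kappa a^2\to\infty$ in probability. Lemma 3.2 allows a data-dependent $\kappa$, and the proof of Theorem 1 applies. □

**Proof of Corollary 2.** The difference $SSR(m)/T-|\hat u|_2^2$ is the minimum of $\psi'(\hat Z'\hat Z/T)\psi$ over vectors $\psi$ that equal $-\hat\delta$ on the excluded coordinates. It therefore lies between $\|\hat\delta_{-m}\|^2$ times the smallest and the largest eigenvalue of $\hat Z'\hat Z/T$.

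By Assumption 2(b) and Hölder's inequality, $|\varepsilon|_4$ is bounded away from zero in probability. By interpolation so is $|\varepsilon|_2$, and $|\hat u|_2=|\varepsilon|_2+o_P(1)=O_P(1)$.

For $m\supsetneq m_0$, the criterion thus exceeds its value at $m_0$ by at least $\pi_T-O_P(\rho^2)$. For $m\not\supseteq m_0$, the excess is at least $a^2/L-O_P(\rho^2)-r\pi_T$ with probability tending to one, for some positive $L=O_P(1)$. Both are positive with probability tending to one. □

**Proof of Theorem 2.** If $\rho/a\to0$, then $\kappa=\lceil1/(\rho a)\rceil$ satisfies (3), and Theorem 1 applies.

Otherwise $\rho\ge ca$ along a subsequence. Since $a\le1$, we also have $\theta\ge c'a$ there for some $c'>0$. Use Lemma 6.1 with $\sigma=1$. Let the first member be the DGP built on $\mathcal D^*$ in part (b), which has $m_0=\{j\}$. Let the second be the DGP built on $\mathcal D$ along the subsequence, and equal to the first elsewhere. Along the subsequence it has $m_0=\{j,l\}$, with $|\alpha_j|\ge3/4$ and $|\alpha_l|\ge\theta/3$.

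Both belong to $\mathcal P$, and their data have the same distribution. Along the subsequence, the two probabilities of correct selection sum to at most one for any rule. □

**Proof of Theorem 3.** Sufficiency is Theorem 1. For necessity, suppose that cross-validation is consistent on the members of $\mathcal P$ that satisfy Assumption 4(b). The two members used for Theorem 2 are of this kind. Hence $\rho/a\to0$, and in particular $\rho\to0$.

**Part 1: $\kappa\rho^2\to0$.** Suppose that $\kappa\rho^2\ge c_1>0$ along a subsequence. Fix $\sigma>0$, to be chosen below. Under the design $\mathcal D$ of Lemma 6.1, consider

$$y^0=Z\iota_j+\sigma\zeta,\qquad y^1=Z(\iota_j+v)+(\sigma^2-\vartheta)^{1/2}\zeta .$$

By Lemma 6.1(b) and (c), each data set has the distribution generated by a member of $\mathcal P$ that satisfies Assumption 4(b) and has $m_0=\{j\}$. So $P(l\in\hat m)\to0$ for both.

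We have $y^1-y^0=Zv+O(\theta)\zeta$. By (10), the full-model estimates satisfy $\hat\delta^1-\hat\delta^0=v+o_P(\theta)$. Since $|v_l|\ge\theta/3$, one of the two data sets has

$$P(|\hat\delta_l|\ge\theta/7)\ge1/3$$

along a further subsequence. We apply Lemma 3.2 to that data set under $\mathcal D$.

Let $\bar m=\{1,\dots,r\}$, for which $\hat\delta_{-\bar m}=0$. If $l\notin\hat m$, then $\overline{CV}(\hat m)\le\overline{CV}(\bar m)$ and Lemma 3.2(a) and (b) give

$$\tfrac14\lambda_{\min}\kappa\hat\delta_l^2\le\Pi(\bar m)+o_P(1).$$

Eventually $\kappa\theta^2\ge c_1/64$. By (15), Lemma 6.1(c) and Markov's inequality,

$$P\big(l\notin\hat m,\ |\hat\delta_l|\ge\theta/7\big)\le C\sigma^2/c_1+o(1),$$

where $C$ depends only on $p$. Choose $\sigma$ so that $C\sigma^2/c_1\le1/6$. Then $P(l\in\hat m)\ge1/6-o(1)$ along the subsequence, a contradiction.

**Part 2: $\kappa a^2\to\infty$.** Suppose that $\kappa a^2$ is bounded along a subsequence. Take the basic design with $y_t=uaF_{1t}+\zeta_t$. For every fixed $u>0$ this is a member of $\mathcal P$ satisfying Assumption 4(b), so $P(\hat m=\{1\})\to1$. By a diagonal argument, the same holds for some sequence $u=u_T\to0$.

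Lemmas 3.1 and 3.2 do not use Assumption 3, so they apply to this sequence. Along the subsequence, Part 1 gives

$$\kappa\|\hat\delta_{-m}\|^2=O_P(\kappa u_T^2a^2+\kappa\rho^2)=o_P(1)$$

for every $m$. Lemma 3.2(b) and (c) then give $P(\hat m=\emptyset)\to1$, a contradiction. □
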